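# The Memory Cost of Reusable Trajectories in Large POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Mansour and Ng showed that about $2^H\log|\Pi|/\epsilon^2$ simulator calls suffice to find a near-best strategy from a finite deterministic class $\Pi$ in any two-action POMDP of horizon $H$, because one stored set of trajectory trees evaluates every strategy. We prove that this saving cannot in general be had without the storage. Our lower bounds hold for every class of pairwise uncorrelated memoryless strategies, such as parities. They apply to planners that explore one fresh tree at a time, adaptively, and carry $S$ bits from each tree to the next. At constant accuracy, with $H\le\log|\Pi|$, a planner whose memory is below $2^H$ by a superpolylogarithmic factor needs $|\Pi|^{1-o(1)}$ calls. It does essentially no better than testing the strategies one by one. When $\epsilon$ is at most inverse polylogarithmic and $2^H/\epsilon^2\le|\Pi|$, we find the optimal number of calls for all memory sizes up to about $2^H/\epsilon^2$, within polylogarithmic factors. For parities, a further polylogarithmic increase in memory then lowers the cost from at least $|\Pi|/2$ calls to about $2^H/\epsilon^2$.

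## 1 Introduction

There are two simple ways to use a simulator to choose among $N$ strategies for a partially observable Markov decision process (POMDP). The first, which Kearns, Mansour and Ng [8] call the straw man, runs each strategy in turn and remembers the best. It takes about $N/\epsilon^2$ trajectories and almost no memory. The second is their *trajectory tree* method, which gathers one body of experience and scores all the strategies on it. This takes about $2^H\log N/\epsilon^2$ calls, and it keeps everything that it gathers.

Later work showed that the factor $2^H$ in the number of calls is unavoidable in the worst case [9], and described the classes for which it can be reduced in MDPs [7]. These results leave open whether the *memory* must be exponential. The hard class in [9] has only $2^H$ members, so the straw man is already nearly optimal for it. One might hope for a planner that folds each trajectory into a small summary, as a gradient method does, and still has a sample complexity logarithmic in $N$.

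We show that no such planner exists, even when observations are only $\log N$ bits long. Take the $N=2^n$ parity functions of an $n$-bit observation, with $H=\lfloor\sqrt n\rfloor$ and constant $\epsilon$. With $2^H\mathrm{poly}(n)$ bits of memory, $2^{\sqrt n}\mathrm{poly}(n)$ calls are enough. With $2^{0.99H}$ bits, any planner that handles one trajectory or one tree at a time needs $2^{n-o(n)}$ calls. For inverse polylogarithmic $\epsilon$ we obtain the whole trade-off, up to polylogarithmic factors. Memory is of no help until it reaches the size of one tree. It then helps linearly, and the dependence on $N$ becomes logarithmic only when there is room for about $1/\epsilon^2$ trees.

The closest earlier work concerns learning from a passive stream of independent examples. Raz [10] proved that learning parities takes $\Omega(n^2)$ bits or exponentially many examples, and Garg, Raz and Tal [4] extended this to many other classes. For labels of bias $\epsilon$, the bound was raised to $\Omega(n^2/\epsilon)$ in [3], and recently to the optimal $\Omega(n^2/\epsilon^2)$ [13, 14], for up to $N^b$ examples with $b<1/2$. See [15] for streaming hypothesis tests. Bounds linear in $N$ are known for the experts problem [12], where a single example has $N$ bits. Dagan and Shamir [2] proved such bounds for pairwise uncorrelated hypotheses, even with several passes, when the bias is below roughly $N^{-3}$.

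Our setting differs in three ways. The memory requirement comes from the horizon, and is exponential even at constant bias. The planner steers its own data. Finally, to compare with the straw man we must follow the planner for nearly $N$ calls or more, although a far shorter transcript already determines the answer. We know of no earlier memory lower bound of this kind for strategy search.

## 2 Preliminaries

We use the finite-horizon form of the model in [8], and return to discounting in Section 5. A POMDP has actions $\pm1$, a start distribution, deterministic rewards and $H$ steps. Its total return lies in $[-1,1]$. A **strategy** chooses actions from the observable history, and $opt(M,\Pi)$ is the best expected return in $M$ of a member of $\Pi$.

A **trajectory tree** has a node for each action sequence of length less than $H$. The state at the root is drawn from the start distribution. The state at any other node is drawn once, from the transition distribution given by its parent's state and the connecting action. A node is labeled by its state, its observation and the rewards of the two actions. The $K=2^{H-1}$ nodes of the last level are **leaves**.

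An **$(S,T)$-planner** works in $T$ rounds, some of which may be idle. Each round has a fresh, independent trajectory tree. A **call** reveals the label of the root, or of a child of a node already revealed. Within a round the planner chooses its calls adaptively and has unlimited workspace. At the end of round $t$ it keeps only a string $W_t\in\{0,1\}^S$, and it can make no more calls in that tree. It makes at most $T$ calls in all, and outputs a strategy determined by $W_T$, which need not belong to $\Pi$. Computation, the round number and read-only random bits are free.

This model contains the straw man, the trajectory tree and Random Trajectory methods of [8], and every episodic reinforcement learning algorithm. It does not permit calls at states of the planner's own making, which we discuss in Section 5. A planner is **$\epsilon$-successful** for $\Pi$ if in every POMDP $M$, with probability at least $1/2$, its output has value at least $opt(M,\Pi)-\epsilon$.

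A class $\Pi$ of memoryless strategies $\pi:O\to\{\pm1\}$, with $O$ finite, is **orthogonal** if some distribution $\nu$ on $O$ satisfies
$$\mathbf E_{o\sim\nu}[\pi(o)\pi'(o)]=0\qquad\text{for all distinct }\pi,\pi'\in\Pi .$$
This is the exact form of the condition behind statistical query dimension [1]. The **parity class**, consisting of the maps $o\mapsto(-1)^{x\cdot o}$ for $x,o\in\{0,1\}^n$, is orthogonal.

Throughout, $0<\epsilon\le1/4$, $S\ge1$, and
$$N=|\Pi|,\qquad L=\log_2(N2^H/\epsilon),\qquad \mu=\epsilon^2\,(1+S/2^H).$$
We assume that $N$, and hence $L$, exceeds a suitable absolute constant. Constants in $O(\cdot)$ are absolute, and we have not optimized the powers of $L$. For $f:\Pi\to\mathbb R$ and $B\subseteq\Pi$, we write $f(B)=\sum_{\pi\in B}f(\pi)$.

## 3 The Memory Lower Bound

Our first theorem treats small $\epsilon$, and Section 4 gives a matching upper bound. The second holds at every accuracy.

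**Theorem 3.1** *Let $\Pi$ be orthogonal, and suppose $\mu\le L^{-15}$. Then every $\epsilon$-successful $(S,T)$-planner for $\Pi$ has*
$$T\ \ge\ \frac{N}{L^{16}\,\epsilon^2\,(1+S/2^H)} .$$

**Theorem 3.2** *Let $\Pi$ be orthogonal, let $p\ge2$, and suppose $S\le 2^H/L^{10p}$. Then every $\epsilon$-successful $(S,T)$-planner for $\Pi$ has $T\ge N^{1-1/p}/L^5$.*

Both theorems use the same POMDPs $M_\pi$, one for each $\pi\in\Pi$. Every observation is a fresh draw from $\nu$. The state records the observations and actions so far. At the last step it also contains a sign $b\in\{\pm1\}$, which is not part of the observation. The mean of $b$ is $2\epsilon\,\pi(o_H)$ if the first $H-1$ actions all agreed with $\pi$, and $0$ otherwise. The only nonzero reward is $a_Hb$, paid at the last step. In the *null* POMDP $M_0$, the sign always has mean $0$.

The value of $\pi$ in $M_\pi$ is $2\epsilon$, so a successful output must have value at least $\epsilon$. No strategy achieves this in more than four of the $M_\pi$. Indeed, suppose that one achieves it for every $\pi$ in a set $G$. The law of its observations and actions does not depend on $\pi$. Let $A$ be the set of members of $\Pi$ that agree with its first $H-1$ actions. By Cauchy–Schwarz and orthogonality,
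$$\epsilon|G|\le 2\epsilon\,\mathbf E\Big[a_H\sum_{\pi\in G\cap A}\pi(o_H)\Big]\le2\epsilon\sqrt{|G|},$$
so $|G|\le4$.

Now fix a successful planner. By fixing its random bits, we may assume that it is deterministic and succeeds in $M_\pi$ with probability at least $1/2$ on average over $\pi$. We may also assume $T\le N/\epsilon^2\le4^L$, since otherwise both theorems hold.

*Unless marked otherwise, probabilities and expectations refer to the run in $M_0$.* In that run, the $i$th call is answered by a pair $(o_i,b_i)$, where $o_i\sim\nu$ and $b_i$ is a uniform sign that is used only at leaves. All these variables are independent. A quantity attached to call $i$ is *predictable* if the earlier answers determine it.

For a node $v$, let $A_v$ be the set of members of $\Pi$ whose path through the tree visits $v$. This set is predictable, and the sets belonging to the leaves of one tree are disjoint. Given $W_{t-1}$, the likelihood ratio of $M_\pi$ to $M_0$ for the transcript of round $t$ is therefore $1+g_t(\pi)$, where
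$$g_t(\pi)=2\epsilon\sum_{\text{leaves }v\text{ revealed in round }t} b_v\,\pi(o_v)\,\mathbf 1\{\pi\in A_v\},\qquad |g_t(\pi)|\le\tfrac12 . \tag{1}$$

The proof follows the likelihood ratio of the memory state, viewed as a vector indexed by $\Pi$. We keep this vector flat by deleting coordinates that have grown too much. The growth in an interval of rounds has two sources. The planner may have tested some strategies directly, and we charge these to the calls made in the interval. It may also have stored some leaves, which affects many strategies at once. We show that with too little memory this second effect stays below the threshold for deletion.

### 3.1 Truncating the Likelihood Ratio

Discarding the part of a run in which the learner knows too much is an idea of Raz [10]. We do it on a dyadic schedule, like the one in the Rademacher–Menshov inequality, so that each call is charged only $O(L)$ times.

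Fix $p\in[2,\infty]$, and let
$$\phi(\beta)=N^{1/p}\beta^{1-1/p},\qquad\theta=\frac1{3L}.$$
The function $\phi$ is increasing and subadditive, and $\phi(0)=0$.

For $1\le t\le T$, obtain $t^-$ from $t$ by clearing the lowest one in its binary expansion. Let $I_t=\{t^-+1,\dots,t\}$, and let $\tau_t$ be the number of calls made in the rounds of $I_t$. These intervals have at most $2L+1$ different lengths, and those of equal length are disjoint. Hence
$$\sum_t\tau_t\le3LT. \tag{2}$$

We define nonnegative vectors $f_t$ on $\Pi$, each a function of $W_t$. Products of vectors are taken coordinatewise. Start from $f_0\equiv1$, and put
$$\tilde f_t=\mathbf E[f_{t-1}(1+g_t)\mid W_t],\qquad D_t=\sum_{u\in I_t}f_{u-1}g_u,\qquad Y_t=\mathbf E[D_t\mid W_t].$$
Let $B_t$, also a function of $W_t$, maximize $Y_t(B)-\theta\phi(|B|)$ over all $B\subseteq\Pi$. Let $f_t$ equal $\tilde f_t$ outside $B_t$ and zero on $B_t$. Finally, define
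$$\rho_t=\mathbf E\big[D_t(B_t)-\tfrac\theta2\phi(|B_t|)\big].$$

**Lemma 3.3** *We have $f_t(B)\le2\phi(|B|)$ for all $t$ and $B$, and*
$$N/2\ \le\ 8N^{1/p}+18L\sum_{t=1}^T\rho_t. \tag{3}$$

*Proof.* For $u\le t$, the string $W_t$ is independent of the first $u$ rounds given $W_u$. Therefore
$$\mathbf E[f_u\mid W_t]\le\mathbf E[\tilde f_u\mid W_t]=\mathbf E[f_{u-1}+f_{u-1}g_u\mid W_t].$$
Telescoping over $I_t$ gives $\tilde f_t\le\mathbf E[f_{t^-}\mid W_t]+Y_t$. If $B$ is disjoint from $B_t$, the choice of $B_t$ and subadditivity give
$$Y_t(B)\le\theta\phi(|B|+|B_t|)-\theta\phi(|B_t|)\le\theta\phi(|B|).$$
Let $c(t)\le3L$ count the ones in the binary expansion of $t$. We have $f_0(B)\le\phi(|B|)$, $f_t(B)=\tilde f_t(B\setminus B_t)$ and $c(t)=c(t^-)+1$. Induction now gives $f_t(B)\le(1+\theta c(t))\phi(|B|)\le2\phi(|B|)$. By (1), it follows that $\tilde f_t(B)\le3\phi(|B|)$.

Because $1+g_t(\pi)$ is the likelihood ratio of round $t$, another induction gives
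$$\mathbf E[f_t(\pi)\mathbf 1\{W_t=\omega\}]\le\Pr\nolimits_{M_\pi}[W_t=\omega]\qquad\text{for every string }\omega.$$
Let $G$ be the set of at most four $\pi$ for which the output has value at least $\epsilon$ in $M_\pi$. The probability of success in $M_\pi$ is then at most $\mathbf E[f_T(\pi)\mathbf 1\{\pi\in G\}]+1-\mathbf Ef_T(\pi)$. Sum over $\pi$ and use $\mathbf E\tilde f_t=\mathbf Ef_{t-1}$ to get
$$N/2\le2\phi(4)+\sum_t\mathbf E\tilde f_t(B_t)\le8N^{1/p}+3\sum_t\mathbf E\phi(|B_t|).$$
Comparing $B_t$ with the empty set shows that $Y_t(B_t)\ge\theta\phi(|B_t|)$. Also $\mathbf EY_t(B_t)=\mathbf ED_t(B_t)$. Thus $\rho_t\ge\frac\theta2\mathbf E\phi(|B_t|)$, and (3) follows. ∎

It remains to bound $D_t(B_t)$. The size of the memory enters only through the fact that $B_t$ ranges over a fixed family of at most $2^S$ sets.

### 3.2 How Trees Split a Set of Strategies

Let $C_i\subseteq\Pi$ and $w_i:\Pi\to[0,1]$ be predictable, for $i\le T$. We take $C_i=\emptyset$ for calls that are not made or that we wish to ignore. For a set $B$, define the *load*, *imbalance* and *energy* of call $i$ by
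$$\ell_i=|B\cap C_i|,\qquad\xi_i=\sum_{\pi\in B\cap C_i}w_i(\pi)\pi(o_i),\qquad e_i=\xi_i^2/\ell_i,$$
with $e_i=0$ when $\ell_i=0$. If $B$ is known before call $i$, orthogonality shows that $e_i$ has conditional mean at most $1$. The next lemma limits what can be gained by choosing $B$ in hindsight. It applies Maurey's sampling argument at several scales, as is done in proofs of the restricted isometry property [5, 11].

**Lemma 3.4** *With probability at least $1-2^{-16L}$, every $B\subseteq\Pi$ and every $k\in\{1,2,4,\dots\}$ satisfy*
$$\sum_{i:\ \ell_i\ge k}e_i\ \le\ L^2\,\#\{i:\ell_i\ge k/16\}+L^4|B|.$$

*Proof.* For a nonnegative vector $\sigma$ on $\Pi$, let
$$z_i^\pm(\sigma)=\Big(\sum_{\pi\in C_i}\sigma(\pi)\,\frac{1\pm w_i(\pi)\pi(o_i)}2\Big)^{1/2},\qquad d_i(\sigma)=|z_i^+(\sigma)-z_i^-(\sigma)|,$$
and let $|z_i(\sigma)|$ be the Euclidean length of $(z_i^+,z_i^-)$. For $\sigma=\mathbf 1_B$ we omit the argument. In that case $|z_i|^2=\ell_i$ and $|\xi_i|=d_i(z_i^++z_i^-)$, so
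$$d_i^2\le e_i\le2d_i^2,\qquad d_i^2\le\ell_i .$$

Let $\alpha$ and $k$ be powers of two with $1\le\alpha^2\le k\le N$. Let $E_i(\sigma)$ be the event that $d_i(\sigma)\ge\alpha/2$ and $|z_i(\sigma)|\ge\sqrt k/2$, and let $P_i(\sigma)$ be its probability given the earlier answers. Call $\sigma$ an *$r$-sample* if it is $\beta/r$ times a sum of $r$ point masses, for some integer $1\le\beta\le N$.

For fixed $\sigma$, the variable $\exp\sum_i(\mathbf 1_{E_i(\sigma)}-2P_i(\sigma))$ has mean at most $1$, because $1+(e-1)P\le e^{2P}$. So, except with probability $e^{-20rL}$,
$$\sum_i\mathbf 1_{E_i(\sigma)}\le2\sum_iP_i(\sigma)+20rL. \tag{4}$$
For each $r$, there are at most $N^{r+1}(L+1)^2\le e^{4rL}$ choices of $\alpha$, $k$ and an $r$-sample. With probability at least $1-2^{-16L}$, then, (4) holds for all these choices and all $r\ge1$. Fix such a run.

Take any $B$ of size $\beta\ge\alpha^2$, and let $r=\lceil192L\beta/\alpha^2\rceil$. Form a random $r$-sample $\sigma$ of total mass $\beta$ from $r$ independent uniform elements of $B$. The average $\hat q$ of $r$ independent $[0,1]$-valued variables of mean $q$ satisfies
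$$\Pr\big[|\sqrt{\hat q}-\sqrt q|>s\big]\le2e^{-rs^2}.$$
This follows from the relative entropy form of Hoeffding's inequality [6], since $\mathrm{kl}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$. Hence, for each $i$ and each possible value of $o_i$, both numbers $z_i^\pm(\sigma)$ are within $\alpha/8$ of $z_i^\pm$, except with probability at most $\delta=4e^{-3L}$ over $\sigma$. When they are this close,
$$\{d_i\ge\alpha,\ \ell_i\ge k\}\ \Longrightarrow\ E_i(\sigma)\ \Longrightarrow\ \{d_i\ge\alpha/4,\ \ell_i\ge k/16\}.$$
The load $\ell_i$ does not depend on $o_i$. By Markov's inequality, the values of $o_i$ that give $d_i\ge\alpha/4$ have $\nu$-measure at most $16/\alpha^2$. Write $n_k=\#\{i:\ell_i\ge k/16\}$. Averaging (4) over $\sigma$ yields
$$(1-\delta)\,\#\{i:d_i\ge\alpha,\ \ell_i\ge k\}\le32n_k/\alpha^2+2\delta T+20rL.$$
Since $\delta\le1/2$ and $\delta T\le1$, we obtain
$$\alpha^2\,\#\{i:d_i\ge\alpha,\ \ell_i\ge k\}=O(n_k+L^2\beta). \tag{5}$$

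If $\alpha^2>\beta$ or $k>N$, the count in (5) is zero. If $k<\alpha^2\le\beta$, then $d_i\ge\alpha$ forces $\ell_i\ge\alpha^2$, and (5) follows from the case $k=\alpha^2$. So (5) holds for all powers of two $\alpha,k\ge1$.

A call with $d_i<1$ has energy at most $2$, and a call with $\alpha\le d_i<2\alpha$ has energy at most $8\alpha^2$. At most $L$ values of $\alpha$ occur. The sum in the lemma is therefore $O(Ln_k+L^3\beta)$, which suffices because $L$ is large. ∎

An adaptive planner will steer toward leaves that many strategies of interest visit. Such leaves arise only from unbalanced splits higher in the tree.

**Lemma 3.5** *Fix one tree and a set $F\subseteq\Pi$. For each revealed node $v$, let $\ell_v=|F\cap A_v|$, and let $e_v$ be the corresponding energy with all weights equal to $1$. Then, summing over revealed nodes,*
$$\sum_{\text{leaves }v:\ \ell_v\ge4|F|/K}\ell_v\ \le\ H\sum_{\text{internal }u}e_u .$$

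*Proof.* A child $v$ of $u$ has $\ell_v\le(\ell_u+\sqrt{e_u\ell_u})/2$, so $\sqrt{\ell_v}\le(\sqrt{\ell_u}+\sqrt{e_u}/2)/\sqrt2$. Let $v^j$ be the $j$th ancestor of a leaf $v$. Iterating gives
$$\sqrt{\ell_v}\le\sqrt{|F|/K}+\tfrac12\sum_{j=1}^{H-1}2^{-j/2}\sqrt{e_{v^j}} .$$
If $\ell_v\ge4|F|/K$, the first term is at most $\sqrt{\ell_v}/2$, and Cauchy–Schwarz gives $\ell_v\le H\sum_j2^{-j}e_{v^j}$. Now sum over $v$, noting that a node $j$ levels above the leaves has at most $2^j$ leaves below it. ∎

We also need a standard bound for the random signs.

**Lemma 3.6** *Consider $J$ sequences $(c_i)_{i\le T}$ with $|c_i|\le N$, where each $c_i$ is determined by $o_i$ and the earlier answers. With probability at least $1-2^{-16L}$, all of them satisfy*
$$\sum_ib_ic_i\le3\sqrt{(\ln J+17L)\big(1+\textstyle\sum_ic_i^2\big)}.$$

*Proof.* Let $y=\ln J+17L$. For fixed $s>0$, the variable $\exp(s\sum b_ic_i-s^2\sum c_i^2/2)$ has mean at most $1$. So $\sum b_ic_i\le y/s+s\sum c_i^2/2$, except with probability $e^{-y}$. Take a union bound over the sequences and over $s=\sqrt{y/V}$, where $V$ runs through the powers of two from $1$ to $2^{4L+2}$. Then use the least $V\ge1+\sum c_i^2$. ∎

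The three lemmas combine into our main estimate.

**Lemma 3.7** *Fix an interval $I$ of rounds, and let $\tau$ be the number of calls made in it. Let $w_u:\Pi\to[0,1]$ be a function of $W_{u-1}$, and put $X=\sum_{u\in I}w_ug_u$. Let $\mathcal B$ be a fixed family of at most $2^S$ sets. With probability at least $1-2^{-14L}$, every nonempty $B\in\mathcal B$, of size $\beta$, satisfies the following.*

*(i) $X(B)\le L^6\sqrt{\mu\,\beta(\beta+\tau)}$.*

*(ii) If every $w_u$ always has support of size at most $m$, then $X(B)\le L^3\sqrt{(mS/2^H)(\beta+\tau)}+U$. Here $U\ge0$ is a random variable that does not depend on $B$, and $\mathbf EU\le H\,\mathbf E\tau$.*

*Proof.* We ignore calls outside $I$, and give a leaf revealed in round $u$ the weights $w_u$. By (1), $X(B)=2\epsilon\sum b_i\xi_i$, summed over the leaves. Let $\mathcal E=L^4(\beta+\tau)$.

(i) Apply Lemma 3.4 with $C_i=A_v$, once to the leaves, and once to the internal nodes with unit weights. Taking $k=1$ shows that the total energy is at most $\mathcal E$ in each case. By Lemma 3.5,
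$$\sum_{\text{leaves}:\ \ell_i\ge4\beta/K}\ell_i\le L\mathcal E. \tag{6}$$

Call a leaf *light* if $\ell_i<128\beta/K$. If $128\beta/K\le1$, light leaves have load zero and contribute nothing. Otherwise they satisfy $1+\sum\xi_i^2\le256\beta\mathcal E/K$. Apply Lemma 3.6 with one sequence for each member of $\mathcal B$. It bounds the contribution of the light leaves to $\sum b_i\xi_i$ by
$$O\big(\sqrt{(S/K+L)\,\beta\mathcal E}\big).$$

Divide the other leaves into at most $L+1$ classes $k\le\ell_i<2k$, where $k$ is a power of two and $k>64\beta/K$. For each size $\beta$, apply Lemma 3.6 to the sequences $\xi_i\mathbf 1\{k\le\ell_i<2k\}$, taken over all $k$ and *all* sets of that size. Here $\ln J=O(\beta L)$.

By (6), at most $16L\mathcal E/k$ leaves have load at least $k/16$. So Lemma 3.4 bounds the energy of class $k$ by
$$16L^3\mathcal E/k+L^4\beta .$$
There are two cases.

- If the second term is the larger, Cauchy–Schwarz and (6) give $\sum|\xi_i|=\sum\sqrt{e_i\ell_i}\le\sqrt{2L^5\beta\mathcal E}$ over the class.
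- Otherwise the class has $\sum\xi_i^2\le2k\sum e_i\le64L^3\mathcal E$, and Lemma 3.6 bounds its contribution by $O(\sqrt{L^4\beta\mathcal E})$.

Adding the classes and the light leaves, we find
$$X(B)\le O\big(\epsilon L^{3.5}\sqrt{(1+S/K)\,\beta\mathcal E}\big)=O\big(L^{5.5}\sqrt{\mu\beta(\beta+\tau)}\big),$$
which proves (i).

(ii) Let $F_u$ be the support of $w_u$. Call a leaf $v$ of round $u$ *crowded* if $|F_u\cap A_v|\ge4m/K$, and let $U$ be the sum of $|F_u\cap A_v|$ over the crowded leaves. These leaves contribute at most $U$ to $\sum b_i\xi_i$. The set $F_u$ is known before round $u$, so each of its energies has conditional mean at most $1$. Lemma 3.5 therefore gives $\mathbf EU\le H\,\mathbf E\tau$.

For the remaining leaves, apply Lemma 3.4 with $C_i=F_u\cap A_v$, which leaves $\xi_i$ unchanged. Their loads are now below $4m/K$. If $4m/K\le1$, they contribute nothing. Otherwise $1+\sum\xi_i^2\le8m\mathcal E/K$, and Lemma 3.6, applied over $\mathcal B$, bounds their contribution by $O(\sqrt{(S+L)m\mathcal E/K})$. Since $S+L\le2SL$ and $2\epsilon\le1$, this proves (ii).

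We have used Lemmas 3.4 and 3.6 at most $N+5$ times, so the total failure probability is at most $2^{-14L}$. ∎

To bound $\rho_t$, we shall apply Lemma 3.7 at most $L$ times, with $I=I_t$ and with $\mathcal B$ the set of possible values of $B_t$. By (1) and Lemma 3.3, $D_t(B)\le TN\le2^{3L}$ always. The failure events thus contribute at most $2^{-10L}$ to $\rho_t$. Runs with $B_t=\emptyset$ contribute zero.

### 3.3 The Case of Small $\epsilon$

*Proof of Theorem 3.1.* Take $p=\infty$, so that $\phi(\beta)=\beta$ and $0\le f_u\le2$. Apply Lemma 3.7(i) with $w_u=f_{u-1}/2$, and write $\beta=|B_t|$. We obtain
$$D_t(B_t)\le2L^6\sqrt\mu\,\beta+2L^6\sqrt{\mu\beta\tau_t}.$$
Since $\mu\le L^{-15}$, the first term is at most $\theta\beta/4$. By the arithmetic–geometric mean inequality, the second is at most $\theta\beta/4+12L^{13}\mu\tau_t$. Hence
$$\rho_t\le12L^{13}\mu\,\mathbf E\tau_t+2^{-10L}.$$
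Now (2) and (3) give $N/2\le9+648L^{15}\mu T$, and so $T\ge N/(L^{16}\mu)$. ∎

### 3.4 The Case of Arbitrary $\epsilon$

When $\epsilon$ is constant, one stored leaf changes the likelihood of about $N/K$ strategies by a constant factor, and we cannot afford to delete them. A finite $p$ lets $f_t$ be large on small sets. Those sets are known before the next tree is drawn, so part (ii) of Lemma 3.7 applies to them.

*Proof of Theorem 3.2.* Use the given $p$, and let $\Lambda=N^{1/p}$. Note that $\mu\le1$, and that $f_u\le2\Lambda$ by Lemma 3.3.

Divide the coordinates of $f_{u-1}$ into at most $L$ levels $h=2,4,8,\dots$, with $h\le4\Lambda$. Level $2$ holds the values in $[0,2]$, and level $h>2$ holds those in $(h/2,h]$. Let $w^h_u$ equal $f_{u-1}/h$ on level $h$ and zero elsewhere. Then $D_t=\sum_hhX^h$, where $X^h=\sum_{u\in I_t}w^h_ug_u$.

If $F$ is the support of $w_u^h$ and $h>2$, then $|F|h/2\le f_{u-1}(F)\le2\phi(|F|)$. Thus
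$$|F|\le m_h:=N(4/h)^p,$$
and this holds trivially for $h=2$. Apply Lemma 3.7 to each level, and let $U_h$ be the variable from part (ii). Write $\beta=|B_t|$ and $\lambda=(N/\beta)^{1/p}\le\Lambda$, so that $\phi(\beta)=\lambda\beta$.

For a level with $h\le\lambda/L^9$, part (i) gives
$$hX^h(B_t)\le\lambda L^{-3}(\beta+\tau_t).$$
For a level with $h>\lambda/L^9$, the assumptions on $p$ and $S$ give
$$\frac{h^2m_hS}{2^H}=\beta\lambda^2\,4^p\Big(\frac\lambda h\Big)^{p-2}\frac S{2^H}\le\beta\lambda^2\,4^pL^{9(p-2)-10p}\le\beta\lambda^2L^{-18}.$$
Part (ii) then gives
$$hX^h(B_t)\le\lambda L^{-6}(\beta+\tau_t)+4\Lambda U_h .$$

Summing over the levels, and using $L^{-2}\le\theta/2$, we get
$$D_t(B_t)\le\tfrac\theta2\phi(\beta)+\Lambda\Big(\tau_t+4\sum_hU_h\Big).$$
Hence $\rho_t\le5L^2\Lambda\,\mathbf E\tau_t+2^{-10L}$. By (2) and (3), $N/2\le\Lambda(9+270L^4T)$. Since $N/\Lambda\ge\sqrt N$ is large, it follows that $T\ge N^{1-1/p}/L^5$. ∎

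## 4 Algorithms for Planning with Bounded Memory

The lower bounds are met by the methods of [8], with the small change that the Random Trajectory method may be run on one group of strategies at a time.

**Theorem 4.1** *There is an absolute constant $c_0$ such that the following hold for any class $\Pi$ of $N$ deterministic memoryless strategies on $O$.*

*(i) If $c_0L\le S\le N$, there is an $\epsilon$-successful $(S,T)$-planner with $T=O(L^3N/\mu)$.*

*(ii) There is an $\epsilon$-successful planner with $T=O(L^22^H/\epsilon^2)$ and $S=O(T\log(2|O|))$.*

*Proof.* Round each return at random to $\pm1$, preserving its mean. It suffices to estimate every value within $\epsilon/2$ and to remember the best strategy so far. The straw man does this with $O(L/\epsilon^2)$ trajectories per strategy, so it uses $O(L^2N/\epsilon^2)$ calls and $O(L)$ bits.

Alternatively, choose actions uniformly at random. Credit $\pi$ with $2^H$ times the return if it agrees with every action, and with zero otherwise. This estimate is unbiased, and both its absolute value and its second moment are at most $2^H$. By Bernstein's inequality, $O(L2^H/\epsilon^2)$ trajectories give accuracy $\epsilon/2$ with failure probability at most $1/(2N)$ per strategy. Storing these trajectories proves (ii).

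With $S$ bits we can instead keep running sums for $\Theta(S/L)$ strategies, and draw fresh trajectories for each such group. This takes $O(L^3N2^H/(S\epsilon^2))$ calls. The better of this planner and the straw man proves (i). ∎

**Corollary 4.2** *Let $\Pi$ be orthogonal, and suppose $\epsilon\le L^{-8}$, $2^H/\epsilon^2\le N$ and $S\ge c_0L$. Up to powers of $L$, the least number of calls made by an $\epsilon$-successful planner is as follows.*

| Memory | Calls |
|---|---|
| $S\le2^H$ | $N/\epsilon^2$ |
| $2^H\le S\le L^{-16}\,2^H/\epsilon^2$ | $N2^H/(S\epsilon^2)$ |
| $S\ge L^4\,2^H/\epsilon^2$, for the parity class | at most $2^H/\epsilon^2$ |

*In the first two rows, at least $N/2$ calls are needed.*

*Proof.* In the first two rows $\mu\le2L^{-16}$ and $S\le N$, so Theorems 3.1 and 4.1(i) apply. The last row is Theorem 4.1(ii) with $|O|=N$. ∎

## 5 Other Strategy Classes and Simulators

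Thresholded linear functions of the observation are the example of a strategy class given in [8]. They inherit our bounds, with a logarithmic loss in the horizon, for planners that follow a single trajectory in each round.

**Corollary 5.1** *Consider linear threshold strategies on $\mathbb R^{n+1}$, at horizon $H\lceil\log_2(n+1)\rceil$. Theorems 3.1 and 3.2, under their hypotheses and with $N=2^n$, hold for every $\epsilon$-successful planner for this class that follows one trajectory per round.*

*Proof.* Start from the POMDPs $M_\pi$ for parities. Replace a step with observation $o$ by a binary search of $\lceil\log_2(n+1)\rceil$ steps. These steps show observations $(o,c)$, where $c$ is the current half-integer pivot, and each action selects the upper or lower half. If the search ends at the integer $j$, the action $(-1)^j$ is taken in $M_\pi$.

The threshold strategy with weights $(x,-1)$ ends at $j=x\cdot o$, so it reproduces the parity indexed by $x$. One trajectory of $M_\pi$ simulates one trajectory of the new POMDP. Any output strategy translates into a strategy for $M_\pi$ with the same value, without knowledge of $\pi$. The proofs in Section 3 used success only on the POMDPs $M_\pi$, so they apply. ∎

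The bounds also carry over to discounted returns. Follow step $H$ by an absorbing state with reward zero. A discount factor $\gamma$ then multiplies all values in $M_\pi$ by $\gamma^{H-1}$. For $H=1+\lfloor\log_\gamma(4\epsilon)\rfloor$, discounted accuracy $\epsilon$ implies undiscounted accuracy $1/4$, so Theorem 3.2 applies at that accuracy. For fixed $\gamma$ and $R_{\max}=1$, this $H$ is within an additive constant of the horizon time $H_\epsilon$ of [8].

Finally, consider the unrestricted generative model, which can be called at any state and action and which reveals the next state. The memory threshold near $2^H/\epsilon^2$ persists there, provided that states may have long descriptions.

**Corollary 5.2** *Let $\Pi$ be orthogonal and $\mu\le L^{-15}$. Suppose a planner with an unrestricted generative model keeps $S$ bits between calls, and is $\epsilon$-successful for $\Pi$ on POMDPs of horizon $H+1$ whose states have $O(2^H\log(2|O|))$ bits. Then it makes at least $N/(2^HL^{16}\mu)$ calls.*

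*Proof.* Add a start state from which either action draws all the observations and signs of a trajectory tree of $M_\pi$. Each later state consists of this tree and a position in it, and moves within the tree are deterministic. Values are unchanged. Only calls at the start state depend on $\pi$, and each can be simulated by one round of fewer than $2^H$ calls in the model of Section 2. Now apply Theorem 3.1. ∎

We have not proved an exponential memory bound for unrestricted calls together with short states. The POMDPs $M_\pi$ do not give one. For parities, a planner could return repeatedly to the history with all-zero observations and all actions $+1$, with which every parity agrees. It would then face a noisy parity problem, which $O(n^2/\epsilon^2)$ bits suffice to solve. Whether resampling can always replace storage in this way remains open.

## References

[1] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*, 1994.

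[2] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *Proc. COLT*, 2018.

[3] S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. In *Proc. APPROX/RANDOM*, 2021.

[4] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. In *Proc. STOC*, 2018.

[5] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Proc. SODA*, 2016.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *Advances in Neural Information Processing Systems 36*, 2023.

[8] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*, 2000.

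[9] A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *Advances in Neural Information Processing Systems 29*, 2016.

[10] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *Proc. FOCS*, 2016.

[11] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61:1025–1045, 2008.

[12] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *Proc. STOC*, 2022.

[13] An optimal memory lower bound for learning parity with noise. Preprint, arXiv:2612.49123.

[14] Sample–memory tradeoffs for one-pass learning with noisy labels. Preprint, arXiv:2612.50783.

[15] Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.
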